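\documentclass[12pt]{article}
\usepackage[round,authoryear]{natbib}
\usepackage{amsthm,amsmath,amssymb,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\def\RR{\mathbb R}\def\EE{\mathbb E}\def\PP{\mathbb P}\def\II{\mathbb I}
\def\bA{\mathbf A}\def\bB{\mathbf B}\def\bE{\mathbf E}\def\bG{\mathbf G}
\def\bH{\mathbf H}\def\bI{\mathbf I}\def\bP{\mathbf P}\def\bQ{\mathbf Q}
\def\bT{\mathbf T}\def\bX{\mathbf X}\def\bY{\mathbf Y}
\def\be{\mathbf e}\def\bv{\mathbf v}\def\bx{\mathbf x}\def\by{\mathbf y}\def\bz{\mathbf z}
\def\bDelta{\boldsymbol\Delta}
\def\calB{\mathcal B}\def\calG{\mathcal G}\def\calH{\mathcal H}\def\calK{\mathcal K}
\def\calP{\mathcal P}\def\calV{\mathcal V}\def\calY{\mathcal Y}
\DeclareMathOperator{\ave}{ave}\DeclareMathOperator{\rms}{rms}

\begin{document}
\title{On Exact Low Rank Tensor Completion\\ below the Spectral Threshold}
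\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many uniformly sampled entries a polynomial time method needs in order to recover an incoherent $d\times d\times d$ tensor of bounded multilinear ranks exactly. Xia and Yuan showed that $O(d^{3/2}\log^{7/2}d)$ entries suffice for well conditioned tensors, and later work lowered the power of the logarithm. We prove that $\varepsilon d^{3/2}$ entries suffice for \emph{every} fixed $\varepsilon>0$, whatever the condition number. Recovery remains exact when a random fraction of the observations, anywhere below the optimal limit of one half, is replaced by adversarial values. If the signs of the errors are unbiased, the fraction may be any constant below one. The estimator is a single semidefinite program of size $d^{O(\ell)}$, and it needs $O(d^{3/2}/\sqrt\ell)$ entries, with no logarithmic factor.
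\end{abstract}

\section{Introduction}

Consider a tensor $\bT\in\RR^{d_1\times d_2\times d_3}$ of which only $n$ entries, at uniformly random positions, can be seen. Exact tensor completion asks for all the other entries, under the assumption that $\bT$ has small multilinear ranks and incoherent fiber spaces. Nuclear norm minimization solves this problem \citep{yz16}, but the tensor nuclear norm is NP-hard to compute. The question is therefore how large $n$ must be for a method that runs in polynomial time.

\citet{xy} gave the first answer of order $d^{3/2}$, up to logarithms, for this class of tensors. Write $d=\max_ad_a$, let $r_1,r_2,r_3\le r$ be the ranks, $\mu_0$ the coherence and $\kappa_0$ the condition number. Their main theorem gives exact recovery when
\begin{equation}\label{eq:xy}
n\gtrsim \mu_0^3\kappa_0^4\,r_1r_2r_3(rd_1d_2d_3)^{1/2}\log^{7/2}d+\mu_0^6\kappa_0^8(r_1r_2r_3)^2rd\log^6d .
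\end{equation}
For cubic tensors of bounded coherence, \citet{tong} reduced the leading term to $\kappa_0^3r^{5/2}d^{3/2}\log^3d$, the best published bound for this class that we know of. \citet{wcw} obtained entrywise convergence with the same dependence on $d$. Bounds of the form $d^{3/2}\,{\rm polylog}(d)$ also hold under assumptions on a CP decomposition \citep{ps,lm,clpc}. \citet{sz} removed the logarithms for weak, rather than exact, recovery. For grossly corrupted data, guarantees in terms of multilinear rank include those of \citet{huang}, which rely on unfolding and need at least order $d^2$ entries, and of \citet{dong}, which assume that every entry is observed.

The spectral initialization behind \eqref{eq:xy} cannot work far below $d^{3/2}$. It uses a $d\times d$ matrix built from pairs of observations on a common fiber. When $n=\varepsilon d^{3/2}$, the expected number of observations that belong to such a pair is at most $n^2/d^2=\varepsilon^2d$, so nearly all rows of the matrix vanish.

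We show that this threshold is not a barrier for polynomial time exact recovery. For an integer parameter $\ell\ge1$, a semidefinite program of size $d^{O(\ell)}$ recovers $\bT$ from
$$
O\left((\mu_0r)^4\,(d_1d_2d_3/\ell)^{1/2}\right)
$$
entries, under a growth restriction on $\mu_0r$ and $\ell$ given in Theorem~\ref{thm:main}. Neither a logarithm nor the condition number appears. When $\mu_0r$ is bounded, a constant $\ell$ makes this as small a multiple of $(d_1d_2d_3)^{1/2}$ as we wish. The program also corrects dense gross errors, up to the point where recovery becomes impossible for any method. The price is that the degree of the polynomial running time grows as the multiple shrinks.

The estimator minimizes an $\ell_1$ loss plus a norm, as is usual for corrupted matrices \citep{clmw,cjsc}. The norm is a sum-of-squares relaxation in the spirit of \citet{bm} and \citet{ps}, and it has incoherence built in, an idea of \citet{yz17}. Its particular feature is that it has high degree in one mode and is only quadratic in the other two. The two quadratic modes make it decompose like the matrix nuclear norm. This gives exactness without any reference to the singular values of $\bT$. The third mode produces the gain of $\sqrt\ell$.

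That higher degree can be traded for fewer samples is known for random constraint satisfaction and tensor PCA, up to logarithmic factors \citep{rrs,wem,gkm}. For refutation at the scale $d^{3/2}$ these factors were removed by \citet{dt}. Sharp forms of the trade-off are the subject of \citet{kx} for tensor PCA and of \citet{sh} for $k$XOR. Our Theorem~\ref{thm:rad} is a statement of the same kind, and we claim no priority for the rate in those problems. We need it for a relaxation that is quadratic in two modes, and we prove it in full. The proof uses a variant of the Kikuchi matrices of \citet{wem}, the Ihara--Bass argument as in \citet{fm}, and the counting of tangle-free non-backtracking walks developed by \citet{bord} and \citet{mop}.

Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:main} states the main result. Its deterministic and probabilistic ingredients are described in Sections~\ref{sec:norm} and~\ref{sec:conc}. Section~\ref{sec:disc} discusses optimality and limitations. The theorems are proved in Section~\ref{sec:proof} and the lemmas in the Appendix.

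\section{Preliminaries}\label{sec:prelim}

Throughout, $d=\max_ad_a\ge3$ and
$$
D=d_1d_2d_3,\qquad m=\sqrt D/d .
$$
For a cubic tensor $m=\sqrt d$, and in general $d_a\ge m^2$ for every $a$. The letters $a,b,c$, when they denote modes, stand for $1,2,3$ in some order. A mode-$a$ \emph{slice} is the set of positions with a given $a$th index. For a tensor $\bA$ and a vector $\bx\in\RR^p$ we write
$$
|\bA|_1=\frac1D\sum_\omega|A(\omega)|,\qquad \ave(\bx)=\frac1p\sum_ix_i,\qquad \rms(\bx)=\frac{\|\bx\|}{\sqrt p}.
$$

Let $\bP_a$ be the orthogonal projection of $\RR^{d_a}$ onto the span of the mode-$a$ fibers of $\bT$. Its rank is $r_a$, and the coherence of $\bT$ is $\mu(\bT)=\max_{a,i}(d_a/r_a)\|\bP_a\be_i\|^2$. Our only assumption on $\bT$ is that, for a known integer $s\ge1$,
\begin{equation}\label{eq:inc}
\max_i\|\bP_a\be_i\|^2\le s/d_a,\qquad a=1,2,3 .
\end{equation}
If $\mu(\bT)\le\mu_0$ and all ranks are at most $r$, this holds with $s=\lceil\mu_0r\rceil$. It implies that $r_a\le s$ and that the entries of $\bP_a$ are at most $s/d_a$ in absolute value.

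Put $\bQ_a=\bI-\bP_a$. We let $\bP_a$ and $\bQ_a$ act on tensors along mode $a$, and write $\calP=\bP_1\bP_2\bP_3$. Operators on different modes commute, $\calP\bT=\bT$ and $\bQ_a\bT=0$. We shall use the identity
\begin{equation}\label{eq:id}
\bI=\sum_{a=1}^3\bP_b\bP_c-2\calP+\sum_{c=1}^3\frac{\bI+2\bP_c}{3}\,\bQ_a\bQ_b ,
\end{equation}
which is checked by substituting $0$ or $1$ for each $\bP_a$.

\section{Tensor Completion}\label{sec:main}

As in \citet{xy}, the positions $\omega_1,\dots,\omega_n$ are independent and uniform on $[d_1]\times[d_2]\times[d_3]$. In their model the data are the records $(\omega_t,O_t)$ with $O_t=T(\omega_t)$. We allow errors. Each record is given one of four types, independently of the other types and of the positions:
\begin{center}
\begin{tabular}{lll}
type & probability & restriction on the value\\\hline
correct & $\pi_1$ & $O_t=T(\omega_t)$\\
arbitrary & $\pi_2$ & none\\
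high & $(1-\pi_1-\pi_2)/2$ & $O_t\ge T(\omega_t)$\\
low & $(1-\pi_1-\pi_2)/2$ & $O_t\le T(\omega_t)$
\end{tabular}
\end{center}
The types are not observed. We assume that $\pi_1-\pi_2\ge\gamma$ for a known rational $\gamma\in(0,1]$.

An adversary who sees $\bT$, the positions and the types chooses the values within these restrictions. The adversary may then delete records and insert arbitrary ones, making at most
\begin{equation}\label{eq:edits}
\frac{\gamma}{80s^2}\cdot\frac n{d_a}
\end{equation}
such \emph{edits} in each mode-$a$ slice, for $a=1,2,3$. Finally, the adversary may add any number of records with correct values. Clean data correspond to $\pi_1=\gamma=1$ and an adversary who does nothing.

We estimate $\bT$ by minimizing
\begin{equation}\label{eq:F}
F(\bX)=\frac1n\sum_{{\rm records}\ (\omega,O)}|X(\omega)-O|+\lambda N(\bX),\qquad \lambda=\frac{\gamma}{5s^2},
\end{equation}
over all tensors $\bX$. The penalty $N$ is defined in the next section. It depends only on the dimensions, on $s$ and on an integer $\ell\ge1$.

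\begin{theorem}\label{thm:main}
There are absolute constants $C_0,c_0>0$ with the following property. Suppose that $\bT$ satisfies \eqref{eq:inc}, that
\begin{equation}\label{eq:range}
\log(2s/\gamma)\cdot\log(2\ell\log d)\le c_0\log m ,
\end{equation}
and that
\begin{equation}\label{eq:n}
n\ge C_0\,\frac{s^4}{\gamma^2}\left(\frac{d_1d_2d_3}{\ell}\right)^{1/2}.
\end{equation}
Then, with probability at least $1-e^{-\sqrt m}$, for all choices of the adversary and all $\bX$,
\begin{equation}\label{eq:sharp}
F(\bX)-F(\bT)\ge\frac\gamma5\,|\bX-\bT|_1 .
\end{equation}
In particular, $\bT$ is the unique minimizer of $F$. It can be computed to $B$ bits in time polynomial in $d^\ell$, $B$ and the length of the input. If its entries are rationals of at most $B$ bits, it can be computed exactly in such time.
\end{theorem}

Taking $s=\lceil\mu_0r\rceil$ and $\ell=\lceil C_0^2s^8\gamma^{-4}\varepsilon^{-2}\rceil$ gives the statement announced in the abstract.

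\begin{corollary}\label{co:eps}
Fix $\mu_0$, $r$, $\gamma$ and $\varepsilon>0$. There is a polynomial time algorithm such that, for all large $d$, any $d\times d\times d$ tensor with multilinear ranks at most $r$ and coherence at most $\mu_0$ is recovered exactly from $n\ge\varepsilon d^{3/2}$ samples, with probability at least $1-\exp(-d^{1/4})$.
\end{corollary}

For unequal dimensions the same choice of $\ell$ gives recovery from $\varepsilon(d_1d_2d_3)^{1/2}$ samples, as soon as $m$ exceeds a fixed power of $\log d$. With $\gamma=0.01$ the model includes data in which $49\%$ of the values are arbitrary, and also data in which $99\%$ of the values carry errors of random sign and arbitrary size.

Inequality \eqref{eq:sharp} also gives stability. Suppose that the recorded values are further perturbed by arbitrary amounts $\xi$. This changes $F$ by at most $n^{-1}\sum|\xi|$ everywhere, so every minimizer $\widehat\bT$ satisfies
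$$
|\widehat\bT-\bT|_1\le\frac{10}{\gamma}\cdot\frac1n\sum|\xi| .
$$

\section{A Semidefinite Penalty for Incoherent Tensors}\label{sec:norm}

The penalty is $N=N_1+N_2+N_3$. We define $N_3$; the other two terms are obtained by permuting the modes. Let $\bz=(z_1,\dots,z_{d_3})$ be indeterminates and consider the polynomials
$$
g_*(\bz)=1-\frac{s}{d_3}\|\bz\|^2,\qquad g_U(\bz)=\prod_{k\in U}(1-z_k^2),\quad U\subset[d_3],\ |U|\le\ell ,
$$
where $g_\emptyset=1$. Let $L$ be a linear map from polynomials of degree at most $2\ell$ to symmetric matrices indexed by the disjoint union $[d_1]\sqcup[d_2]$. We call $L$ a \emph{moment map} if
\begin{equation}\label{eq:pos}
\sum_{u,u'}L(g\,f_uf_{u'})_{uu'}\ge0
\end{equation}
for each $g\in\{g_*\}\cup\{g_U\}$ and each family of polynomials $(f_u)$ with $\deg g+2\deg f_u\le2\ell$. For each $g$, this is a linear matrix inequality of size $d^{O(\ell)}$.

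We reserve $i$ for indices in $[d_1]$ and $j$ for indices in $[d_2]$. We say that $L$ \emph{represents} $\bX$ if $L(z_k)_{ij}=X(i,j,k)$ for all $i,j,k$. The \emph{envelopes} of $L$ are the vectors $\bx,\by$ with $x_i=L(1)_{ii}^{1/2}$ and $y_j=L(1)_{jj}^{1/2}$, and its \emph{cost} is $\{\rms(\bx)^2+\rms(\by)^2\}/2$, which is linear in $L$. Define $N_3(\bX)$ as the least cost of a moment map that represents $\bX$.

\begin{lemma}\label{lem:norm}
Each $N_c$ is a finite seminorm, and the least cost is attained. Under \eqref{eq:inc}, for every $\bX$,
$$
N_c(\bP_c\bX)\le N_c(\bX),\qquad N_c(\calP\bX)+N_c(\bQ_a\bQ_b\bX)\le N_c(\bX),\qquad N_c(\calP\bX)\le s^2|\bX|_1 .
$$
\end{lemma}

The polynomials $g_U$ allow us to treat the $z_k$ as if they were signs. Write $\bz^S=\prod_{k\in S}z_k$.

\begin{lemma}\label{lem:vec}
For every moment map $L$ there are Euclidean vectors $\bv_{u,S}$, indexed by $u\in[d_1]\sqcup[d_2]$ and $S\subset[d_3]$ with $|S|\le\ell$, such that
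$$
\langle\bv_{u,S},\bv_{u',S'}\rangle=L(\bz^{S\triangle S'})_{uu'} .
$$
In particular $\|\bv_{i,S}\|=x_i$ and $\|\bv_{j,S}\|=y_j$, and the represented tensor satisfies $|X(i,j,k)|\le x_iy_j$.
\end{lemma}

We now describe the set in which the error $\bX-\bT$ lies. Let $\calY_c=\{\bY:N_c(\bY)\le1\}$, and let $\calY$ be the convex hull of $\calY_1\cup\calY_2\cup\calY_3$. For a tensor $\bH$, let $h_a(\bH)\in\RR^{d_a}$ list the largest absolute entry in each mode-$a$ slice. Put
$$
\calH_a=\{\bH:\ \bP_b\bP_c\bH=\bH,\ \ave(h_a(\bH))\le1\},\qquad \calK=\calY+\calH_1+\calH_2+\calH_3 .
$$

\begin{theorem}\label{thm:dec}
Assume \eqref{eq:inc}. For every $\bX$, with $\bDelta=\bX-\bT$, there is a number $\tau\ge2s^2|\bDelta|_1$ such that
$$
\bDelta\in\tau\calK\qquad{\rm and}\qquad N(\bX)-N(\bT)\ge\tau-5s^2|\bDelta|_1 .
$$
\end{theorem}

Both conclusions scale linearly with the error. A uniform law of large numbers on $\calK$ with a fixed accuracy is therefore enough for exact recovery. No dual certificate or sequence of refinements is needed, and this is why no logarithm is lost in passing from approximate to exact recovery.

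\section{Uniform Concentration below the Spectral Threshold}\label{sec:conc}

In this section $\delta\in(0,1/2]$ is an accuracy parameter. We assume, for a sufficiently small absolute constant $c_1>0$, that
\begin{equation}\label{eq:delta}
\log(1/\delta)\cdot\log(2\ell\log d)\le c_1\log m\qquad{\rm and}\qquad n\ge2\delta^{-2}\sqrt{D/\ell}.
\end{equation}
Let $\calY_c(\delta)$ be the set of tensors represented, as in the definition of $N_c$, by a moment map of cost at most one whose envelopes have all entries at most $1/\delta$. Let $\sigma_1,\dots,\sigma_n$ be independent uniform signs, independent of everything else.

\begin{theorem}\label{thm:rad}
Under \eqref{eq:delta}, for an absolute constant $C$ and $c=1,2,3$,
$$
\EE\sup_{\bY\in\calY_c(\delta)}\Big|\frac1n\sum_{t=1}^n\sigma_tY(\omega_t)\Big|\le C\delta .
$$
\end{theorem}

Tensors in $\calK$ can be very large on a few slices, and the next result takes care of this. Let $\phi_t(x)$ be $|x|$, $-|x|$, $-x$ or $x$ according as record $t$ is correct, arbitrary, high or low. Then $\EE\phi_t(x)=(\pi_1-\pi_2)|x|$. Define the centered process
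$$
\Gamma(\bA)=\frac1n\sum_{t=1}^n\phi_t(A(\omega_t))-(\pi_1-\pi_2)|\bA|_1 .
$$

\begin{theorem}\label{thm:ulln}
Assume \eqref{eq:inc}, \eqref{eq:delta} and $\delta\le1/s$. There is an absolute constant $C_1\ge1$ such that $\sup_{\bA\in\calK}|\Gamma(\bA)|\le C_1\delta$ with probability at least $1-e^{-\sqrt m}$.
\end{theorem}

\section{Discussions}\label{sec:disc}

The condition $\pi_1>\pi_2$ cannot be weakened. Suppose that $0<\pi_1\le\pi_2$ and that all entries of $\bT$ equal $\theta\in\{-1,1\}$. Let high and low records show $2$ and $-2$. Let an arbitrary record show $-\theta$ with probability $(\pi_1+\pi_2)/(2\pi_2)$, and $\theta$ otherwise. The law of the data then does not depend on $\theta$. The factor $s^{-2}$ in \eqref{eq:edits} is also necessary. Any multiple of the indicator of a box with sides $d_a/s$ satisfies \eqref{eq:inc}, and about $n/(s^2d_a)$ deletions per slice erase all records in the box.

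With $s=1$, our model contains planted 3-XOR with noise: take $\bT$ to be a product of three sign vectors and flip the arbitrary records. A better rate than $d^{3/2}/\sqrt\ell$ in time $d^{O(\ell)}$ would thus give the same gain for that problem. In particular, polynomial time recovery from $d^{3/2-\Omega(1)}$ such records is not expected \citep[see also][]{bm}. We do not know whether one fixed polynomial running time can handle $o(d^{3/2})$ samples.

Corollary~\ref{co:eps} extends to cubic tensors of any order $k\ge5$. Group the modes into three sets of at most $\lceil k/3\rceil<k/2$ modes each. The fiber spaces of the resulting third order tensor lie in tensor products of the original ones, so \eqref{eq:inc} holds with $s^k$ in place of $s$, and $m\ge\sqrt d$. Hence $\varepsilon d^{k/2}$ samples suffice in polynomial time. This reduction does not cover $k=4$.

Our improvement concerns bounded or slowly growing $\mu_0r$. For fixed $\ell$, the power $(\mu_0r)^4$ is larger than the powers in the leading terms of \citet{xy} and \citet{tong}. For well conditioned tensors, their bounds can therefore be smaller once $\mu_0r$ exceeds a power of $\log d$. Condition \eqref{eq:range} excludes ranks that are a power of $d$, and shapes for which $\sqrt D$ is within a small power of $\log d$ of $d$. Finally, our program is far more expensive than gradient descent and is not proposed for practical use.

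\section{Proofs}\label{sec:proof}

The letter $C$ denotes absolute constants whose value may change. By taking $c_1$ small in \eqref{eq:delta}, we may assume that any fixed power of
\begin{equation}\label{eq:small}
2,\quad 1/\delta,\quad \ell,\quad \log d,\quad (1/\delta)^{\log(2\ell\log d)}
\end{equation}
is at most $m^{1/100}$. In particular $n/d\ge m/\sqrt\ell\ge m^{0.99}$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\delta=\lambda/(4C_1)$. For suitable $c_0$ and $C_0$, conditions \eqref{eq:range} and \eqref{eq:n} imply \eqref{eq:delta}. We work on the event of Theorem~\ref{thm:ulln}, which depends only on the positions and the types. Fix $\bX$, and let $\bDelta$ and $\tau$ be as in Theorem~\ref{thm:dec}.

For each of the four types,
$$
|X(\omega_t)-O_t|-|T(\omega_t)-O_t|\ge\phi_t(\Delta(\omega_t)).
$$
An edit at $\omega$ lowers the sum of these differences by at most $|\Delta(\omega)|$, and an added correct record cannot lower it. Since $\Gamma$ is positively homogeneous,
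$$
F(\bX)-F(\bT)\ge\gamma|\bDelta|_1-\frac{\lambda\tau}4-\frac1n\sum_{\rm edits}|\Delta(\omega)|+\lambda\left(\tau-5s^2|\bDelta|_1\right).
$$

By \eqref{eq:edits}, a mode-$a$ slice contains at most $\lambda n/(16d_a)$ edits. For $\bY\in\calY_3$, Lemma~\ref{lem:vec} gives $|Y(i,j,k)|\le(x_i^2+y_j^2)/2$, so $n^{-1}\sum_{\rm edits}|Y(\omega)|\le\lambda/16$. The same bound holds on $\calY$ by symmetry and convexity, and on each $\calH_a$ by definition. The edit term is thus at most $\lambda\tau/4$. As $5s^2\lambda=\gamma$, we obtain
$$
F(\bX)-F(\bT)\ge\frac{\lambda\tau}2\ge\lambda s^2|\bDelta|_1=\frac\gamma5|\bDelta|_1 .
$$
The claims about computation are verified in Appendix~\ref{app:comp}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dec}]
Let $e=N(\bX)-N(\calP\bX)$ and $\tau=e+2s^2|\bDelta|_1$. By Lemma~\ref{lem:norm}, $e\ge\sum_cN_c(\bQ_a\bQ_b\bX)\ge0$. Since $\calP\bX=\bT+\calP\bDelta$, the same lemma gives
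$$
N(\bX)-N(\bT)\ge e-N(\calP\bDelta)\ge e-3s^2|\bDelta|_1=\tau-5s^2|\bDelta|_1 .
$$
Applying \eqref{eq:id} to $\bDelta$, we get
$$
\bDelta=\sum_a\bP_b\bP_c\bDelta+\Big\{\sum_c\frac{\bI+2\bP_c}3\,\bQ_a\bQ_b\bX-2\calP\bDelta\Big\}.
$$
The $c$th summand in braces has $N_c$-seminorm at most $N_c(\bQ_a\bQ_b\bX)$, and $N_1(2\calP\bDelta)\le2s^2|\bDelta|_1$. So the tensor in braces lies in $\tau\calY$. Moreover,
$$
|(\bP_2\bP_3\bDelta)(i,j,k)|\le\frac{s^2}{d_2d_3}\sum_{j',k'}|\Delta(i,j',k')| .
$$
The average of the right side over $i$ is $s^2|\bDelta|_1\le\tau$. Hence $\bP_2\bP_3\bDelta\in\tau\calH_1$, and likewise in the other modes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rad}]
Take $c=3$ and write $\omega_t=(i_t,j_t,k_t)$. An average of $n$ terms is the mean of the averages over all subsets of a given smaller size. We may therefore assume that $n=\lceil2\delta^{-2}\sqrt{D/\ell}\,\rceil$. Then
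\begin{equation}\label{eq:sparse}
\frac n{d_ad_b}\le\frac{nd}D\le\frac3{\delta^2m}\qquad(a\ne b).
\end{equation}

\paragraph{Reduction to a signed graph.}
A \emph{state} is a pair $v=(j,S)$ with $j\in[d_2]$, $S\subset[d_3]$ and $|S|=\ell$. We call $j$ its \emph{label}, and let $\calV$ be the set of states. A \emph{move} from $(j,S)$ is an ordered pair $(t,t')$ of sample indices such that
$$
i_t=i_{t'},\qquad j_t=j,\qquad k_t\notin S,\qquad k_{t'}\in S .
$$
It leads to the state $(j_{t'},S\triangle\{k_t,k_{t'}\})$ and has sign $\sigma_t\sigma_{t'}$. Its \emph{reversal} is the move $(t',t)$ from that state, which leads back. This defines a signed multigraph on $\calV$ without loops. Let $\bA$ be its signed adjacency matrix and $\deg(v)$ the number of moves from $v$. Every state has expected degree
$$
K=n(n-1)\frac{\ell}{D}\Big(1-\frac\ell{d_3}\Big)\in[\delta^{-4},5\delta^{-4}].
$$

Let $\bY\in\calY_3(\delta)$, with vectors as in Lemma~\ref{lem:vec}. We have $Y(i,j,k)=\langle\bv_{i,\emptyset},\bv_{j,\{k\}}\rangle$ and $\sum_ix_i^2\le2d_1$. By the Cauchy--Schwarz inequality,
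$$
\Big(\sum_t\sigma_tY(\omega_t)\Big)^2\le2d_1\sum_{t,t':\,i_t=i_{t'}}\sigma_t\sigma_{t'}\langle\bv_{j_t,\{k_t\}},\bv_{j_{t'},\{k_{t'}\}}\rangle .
$$
Let $Z$ count the terms with $k_t=k_{t'}$. Each is at most $\delta^{-2}$, and $\EE Z\le n+n^2/(d_1d_3)$. Every other pair $(t,t')$ is a move from exactly $M=\binom{d_3-2}{\ell-1}$ states. For each such move $v\to v'$, the inner product in the display equals $\langle\bv_v,\bv_{v'}\rangle$, by Lemma~\ref{lem:vec}. These pairs thus contribute $M^{-1}\sum_{v,v'}A(v,v')\langle\bv_v,\bv_{v'}\rangle$ to the sum.

The identity $\ell(d_3-\ell)\binom{d_3}\ell=d_3(d_3-1)M$ shows that $K|\calV|\le n^2M/d_1$. Also $\sum_{v\in\calV}\|\bv_v\|^2\le2|\calV|$ and $\|\bv_v\|\le1/\delta$. Hence for any $\calG\subset\calV$, with $\bA_\calG$ the corresponding principal submatrix,
\begin{equation}\label{eq:red}
\sup_{\bY\in\calY_3(\delta)}\Big(\frac1n\sum_t\sigma_tY(\omega_t)\Big)^2\le\frac{2d_1Z}{\delta^2n^2}+\frac{4\|\bA_\calG\|}K+\frac4{\delta^2K|\calV|}\sum_{v\notin\calG}\deg(v).
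\end{equation}

Put $q=\lceil(\ell+1)\log d\rceil$ and $R=\lceil\log_2(2q+1)\rceil$, so that $|\calV|\le e^q$ and $R\le q$. A walk is \emph{non-backtracking} if no move is followed at once by its reversal. A state is \emph{tangled} if two distinct non-backtracking walks from it, with lengths in $\{0,\dots,R\}$, end at states with the same label. We let $\calG$ be the set of untangled states of degree at most $2K$. This set does not depend on the signs. We shall prove that
\begin{equation}\label{eq:goals}
\EE\{\deg(v)\II(v\notin\calG)\}\le C\quad\text{for every }v,\qquad{\rm and}\qquad\EE\|\bA_\calG\|\le C\sqrt K .
\end{equation}
Each term on the right of \eqref{eq:red} then has expectation at most $C\delta^2$, and the theorem follows.

\paragraph{Counting moves.}
A \emph{history} consists of an initial state and a list of at most $2q$ moves, each leaving from a state already reached, together with a prescribed position for every sample index that occurs. A history with $p$ distinct indices agrees with the sample with probability $D^{-p}$. Accordingly, we give a move \emph{weight} $D^{-p'}$ if it introduces $p'$ new indices. We call a move $(t,t')$
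\begin{itemize}
\item \emph{old}, if both indices have occurred before;
\item \emph{fresh}, if both indices are new, $i_t$ differs from the first coordinates of all earlier indices, and $j_{t'}$ differs from the labels of all states reached so far;
\item \emph{exceptional}, otherwise.
\end{itemize}

Fix a history and a state that it has reached. The possible next moves from that state with two new indices have total weight at most $K$. In particular, so do the fresh moves. The exceptional moves have total weight at most
\begin{equation}\label{eq:exc}
K\Big(\frac{2q}{d_1}+\frac{2q+1}{d_2}\Big)+4q\,\frac{n\ell}{d_1d_3}+4q\,\frac n{d_1d_2}\le m^{-1/2}.
\end{equation}
The three terms correspond to two new indices, to only $t'$ being new, and to only $t$ being new. The inequality follows from \eqref{eq:small}, \eqref{eq:sparse} and $d_a\ge m^2$.

We also need two facts about old moves.
\begin{itemize}
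\item[(a)] Immediately after a fresh move $(t,t')$, the only old move from the new state is the reversal. Indeed, $t'$ is the only index so far with second coordinate $j_{t'}$, and $t$ is the only other index with first coordinate $i_{t'}$.
\item[(b)] If all moves so far are fresh, they form a tree whose states have distinct labels, and every old move from one of these states runs along an edge of the tree. Indeed, two indices with the same first coordinate belong to the same edge, and the label identifies the endpoint.
\end{itemize}

\paragraph{The discarded states.}
The degree of $v$ is a sum of indicators over ordered pairs of indices. Disjoint pairs are independent, and an index cannot come first in one move from $v$ and second in another. So, by \eqref{eq:sparse},
$$
{\rm Var}(\deg(v))\le K\Big(1+\frac{n\ell}{d_1d_3}+\frac n{d_1d_2}\Big)\le2K .
$$
Since $x\le2(x-K)^2/K$ for $x\ge2K$, we get $\EE\{\deg(v)\II(\deg(v)>2K)\}\le4$.

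Suppose that $v$ is tangled, as shown by walks $w$ and $w'$. List the moves of $w$, and then those of $w'$ after the longest common initial segment. Not all of them are fresh, since otherwise the final labels would differ. By (b), the first move that is not fresh cannot be old: it would either backtrack or extend the common segment. So it is exceptional. There are at most $2R(R+1)^2$ choices for the length of $w$, the length of the common segment and the place of this move in the list. By \eqref{eq:exc} and \eqref{eq:small},
$$
\PP(v\text{ is tangled})\le2R(R+1)^2K^{2R}m^{-1/2}\le1/K .
$$
Thus $\EE\{\deg(v)\II(v\notin\calG)\}\le4+2$, which is the first claim in \eqref{eq:goals}.

\paragraph{The norm on the remaining states.}
The graph induced on $\calG$ is simple, because a double edge makes its endpoints tangled. Let $\bB$ be its signed non-backtracking matrix. This matrix is indexed by directed edges, with $B(u\to v,\,v\to w)=A(v,w)$ for $w\ne u$ and all other entries zero. Let $\rho$ be its spectral radius. The following standard consequence of the Ihara--Bass argument is proved in Appendix~\ref{app:ib}.

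\begin{lemma}\label{lem:ib}
For a signed simple graph with degrees at most $K'$, where $K'\ge1$, the signed adjacency matrix has norm at most $\rho+2\sqrt{K'}$.
\end{lemma}

It remains to show that $\EE\rho\le C\sqrt K$. Expand the right side of $\rho^{2q}\le\|\bB^q\|_{\rm F}^2$ and average over the signs. This gives $\EE\rho^{2q}\le2K\,\EE W$. Here $W$ counts ordered pairs of non-backtracking walks of length $q$ in $\calG$, from a common state, in which every sample index occurs an even number of times in total. The factor $2K$ accounts for the directed edge entering the common state.

View such a pair as a history, listing the first walk and then the second. Fix the initial state, and fix which of the $2q$ moves are old, fresh and exceptional. There are at most $e^q3^{2q}$ ways to do so. Let $x$ be the number of exceptional moves. The history has $4q$ occurrences of indices, hence at most $2q$ distinct indices, hence at most $q$ fresh moves.

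By (a), a maximal run of old moves within a walk either begins that walk or follows an exceptional move. Cut each run into consecutive blocks of length $R$, with a possibly shorter last block. This gives at most $2+x+2q/R$ blocks.

Given the history before a block, at most $2q+1$ choices of the block can contribute to $W$. To see this, note that the block ends at one of the at most $2q+1$ labels already seen. If two different non-backtracking sequences of old moves of this length ended at the same label, the starting state of the block would be tangled in every sample that agrees with the history. That history would contribute nothing to $W$.

We now sum the weights, from the last move back to the first. Each fresh move gives a factor of at most $K$, each exceptional move at most $m^{-1/2}$, and each block at most $2q+1$. Therefore
$$
\EE W\le e^q3^{2q}K^q(2q+1)^{2+2q/R}\max_{x\ge0}\big\{(2q+1)m^{-1/2}\big\}^x\le(CK)^q,
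$$
because $2q+1\le2^R$ and $2q+1\le m^{1/2}$. Finally $2K\le d\le e^q$, so $\EE\rho\le(\EE\rho^{2q})^{1/(2q)}\le C\sqrt K$. This proves \eqref{eq:goals}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ulln}]
For a function $f$ of the position, let
$$
\nu(f)=\frac1n\sum_tf(\omega_t)+\frac1D\sum_\omega f(\omega).
$$
Each $\phi_t$ is 1-Lipschitz and vanishes at zero, so $|\Gamma(\bA)-\Gamma(\bA')|\le\nu(|\bA-\bA'|)$. Comparing a sum with its largest term at each position, we also get
\begin{equation}\label{eq:add}
\Big|\Gamma\Big(\sum_l\bA_l\Big)-\sum_l\Gamma(\bA_l)\Big|\le2\sum_{l<l'}\nu\big(\min\{|\bA_l|,|\bA_{l'}|\}\big).
\end{equation}
Absolute values and minima of tensors are taken entrywise. We define three events and then combine them.

\paragraph{Pairs of modes.}
The matrix Bernstein inequality \citep[Theorem 1.6]{tropp} concerns independent centered $p\times p'$ matrices $\bX_t$ of norm at most $U$ with $\|\sum\EE\bX_t\bX_t^\top\|\le V$ and $\|\sum\EE\bX_t^\top\bX_t\|\le V$. It states that
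$$
\PP\Big(\Big\|\sum_t\bX_t\Big\|\ge x\Big)\le(p+p')\exp\{-x^2/(2V+2Ux/3)\}.
$$
Apply it to the centered versions of $\sqrt{d_1d_2}\,\be_{i_t}\be_{j_t}^\top$, with $U=2d$, $V=nd$ and $x=n\delta^3$, and likewise to the other pairs of modes. Outside an event of probability $6d\exp\{-\delta^6n/(Cd)\}$, we obtain
\begin{equation}\label{eq:mix}
\nu(fg)\le2\ave(f)\ave(g)+\delta^3\rms(f)\rms(g)
\end{equation}
for all $a\ne b$, all functions $f$ of the $a$th index and all functions $g$ of the $b$th index.

\paragraph{Single slices.}
Fix a mode-$a$ slice. The tensors $\bH=\bP_b\bP_c\bH$ supported on it form a space of dimension at most $s^2$. The unit ball of this space in the maximum norm has a $\delta$-net of size at most $(3/\delta)^{s^2}$. For $\bH$ in the net, the variables $\phi_t(H(\omega_t))$ are bounded by one and have variance at most $1/d_a$.

By the scalar Bernstein inequality and a union bound, $|\Gamma(\bH)|\le\delta/d_a$ on all these nets, and every mode-$a$ slice contains at most $2n/d_a$ of the $\omega_t$. The probability of failure is at most $Cd(3/\delta)^{s^2}\exp\{-\delta^2n/(Cd)\}$. The Lipschitz property extends the bound to each unit ball, with $4\delta/d_a$ in place of $\delta/d_a$. Since $\Gamma$ is positively homogeneous and additive over disjoint supports,
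\begin{equation}\label{eq:slice}
|\Gamma(\bH)|\le4\delta\qquad\text{for all }\bH\in\calH_1\cup\calH_2\cup\calH_3 .
\end{equation}

\paragraph{Bounded tensors.}
Let $\calB$ consist of the sums $\bY+\bH_1+\bH_2+\bH_3$ in which $\bY$ lies in the convex hull of $\bigcup_c\calY_c(\delta)$, and each $\bH_a\in\calH_a$ has entries bounded by $\delta^{-3}$. Tensors in $\calB$ have entries bounded by $4\delta^{-3}$. Symmetrization and the contraction principle \citep[Lemma 6.3 and Theorem 4.12]{lt} give
$$
\EE\sup_{\bA\in\calB}|\Gamma(\bA)|\le\frac4n\,\EE\sup_{\bA\in\calB}|\langle\bE,\bA\rangle|,\qquad \bE=\sum_t\sigma_t\,\be_{i_t}\otimes\be_{j_t}\otimes\be_{k_t}.
$$

The component $\bY$ contributes at most $C\delta$, by Theorem~\ref{thm:rad}. A mode-$a$ slice of $\bP_b\bP_c\bE$ has expected squared Frobenius norm $nr_br_c/D$. A mode-$a$ slice of $\bH_a$ has Frobenius norm at most $\delta^{-3}\sqrt{d_bd_c}$. Summing over slices, $\bH_a$ contributes at most $4s\delta^{-3}\sqrt{d_a/n}\le\delta$.

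Changing one pair $(\omega_t,\phi_t)$ changes the supremum of $|\Gamma|$ over $\calB$ by at most $8\delta^{-3}/n$. By the bounded differences inequality \citep{mcd},
\begin{equation}\label{eq:bdd}
\sup_{\bA\in\calB}|\Gamma(\bA)|\le C\delta
\end{equation}
outside an event of probability $\exp(-n\delta^8/32)$.

Since $n/d\ge m^{0.99}$ and $s\le1/\delta$, \eqref{eq:small} shows that the three failure probabilities add up to at most $e^{-\sqrt m}$.

\paragraph{Splitting an element of $\calK$.}
Assume \eqref{eq:mix}, \eqref{eq:slice} and \eqref{eq:bdd}. Let $\bA=\bY+\sum_a\bH_a\in\calK$, where $\bY$ is a convex combination of tensors $\bY_c\in\calY_c$ and $\bH_a\in\calH_a$.

Represent $\bY_3$ by a moment map of cost at most one, with envelopes $\bx,\by$. Set to zero the rows and columns of this map with $x_i>1/\delta$ or $y_j>1/\delta$. The result is again a moment map, and it represents a tensor $\bY_3'\in\calY_3(\delta)$ with
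$$
|Y_3(i,j,k)-Y_3'(i,j,k)|\le x_iy_j\{\II(x_i>1/\delta)+\II(y_j>1/\delta)\}.
$$
The average of $x_i\II(x_i>1/\delta)$ is at most $\delta\rms(\bx)^2\le2\delta$, and similarly for $\by$. So $\nu(|\bY_3-\bY_3'|)\le C\delta$ by \eqref{eq:mix}. Treat $\bY_1$ and $\bY_2$ in the same way, and let $\bY'$ be the corresponding convex combination. Then $|\bY'|\le\delta^{-2}$ and $\nu(|\bY-\bY'|)\le C\delta$.

Next write $h_a=h_a(\bH_a)$, and let $\chi_a$ be the indicator of the mode-$a$ slices on which $h_a>\delta^{-3}$. Since $\ave(h_a)\le1$, we have $\ave(\chi_a)\le\delta^3$ and $\ave(\chi_a\sqrt{h_a})\le\delta^{3/2}$. Let $\bG_a=\chi_a\bH_a\in\calH_a$ and
$$
\bG_0=\bY'+\sum_a(\bH_a-\bG_a)\in\calB .
$$
Then $\bA-\sum_{l=0}^3\bG_l=\bY-\bY'$. The tensor $\bH_a-\bG_a$ vanishes where $\chi_a=1$. Hence, for $a\ne b$ in $\{1,2,3\}$,
$$
\min\{|\bG_a|,|\bG_b|\}\le\chi_a\sqrt{h_ah_b},\qquad \min\{|\bG_a|,|\bG_0|\}\le\delta^{-2}\chi_a+\sum_{b'\ne a}\chi_a\sqrt{h_ah_{b'}} .
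$$
By \eqref{eq:mix}, $\nu(\chi_a)\le3\delta^3$ and $\nu(\chi_a\sqrt{h_ah_b})\le3\delta^{3/2}$. It now follows from \eqref{eq:add}, \eqref{eq:slice} and \eqref{eq:bdd} that
$$
|\Gamma(\bA)|\le\sum_{l=0}^3|\Gamma(\bG_l)|+C\delta\le C_1\delta ,
$$
as claimed.
\end{proof}

\appendix
\section{Proof of Lemma~\ref{lem:norm}}\label{app:norm}

Take $c=3$. Moment maps form a closed convex cone that is invariant under the substitution $\bz\mapsto-\bz$. So $N_3$ is subadditive and absolutely homogeneous.

Condition \eqref{eq:pos} with $g=1-z_k^2$ shows inductively that $L(f^2)_{uu}\le L(1)_{uu}$ for every monomial $f$ of degree at most $\ell$. With $g=1$ it then shows that $|L(f)_{uu'}|\le\max_uL(1)_{uu}$ for every monomial of degree at most $2\ell$. Moment maps of bounded cost therefore form a compact set, and the least cost is attained.

Suppose that $\bz_0$ has entries in $[-1,1]$ and $\|\bz_0\|^2\le d_3/s$. For any $\mathbf w=(\bx,\by)$, the map $L(f)=f(\bz_0)\mathbf w\mathbf w^\top$ is a moment map representing $\bx\otimes\by\otimes\bz_0$. Rescaling $\bx$ and $\by$ gives
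$$
N_3(\bx\otimes\by\otimes\bz_0)\le\rms(\bx)\rms(\by),
$$
so $N_3$ is finite. By \eqref{eq:inc} we may take $\bz_0=(d_3/s)\bP_3\be_k$. This yields
$$
N_3(\bP_1\be_i\otimes\bP_2\be_j\otimes\bP_3\be_k)\le\frac{\sqrt s}{d_1}\cdot\frac{\sqrt s}{d_2}\cdot\frac s{d_3}=\frac{s^2}D .
$$
The third inequality follows by summing over the entries of $\bX$.

For the first inequality, let $L$ represent $\bX$ and put $L'(f)=L(f(\bP_3\bz))$. This map has the same cost and represents $\bP_3\bX$, so we need only check \eqref{eq:pos}. We have
$$
g_*(\bP_3\bz)=g_*(\bz)+\frac s{d_3}\|\bQ_3\bz\|^2,\qquad 1-(\bP_3\bz)_k^2=g_*(\bz)+\Big\{\frac s{d_3}\|\bz\|^2-\langle\bP_3\be_k,\bz\rangle^2\Big\}.
$$
By \eqref{eq:inc}, the form in braces is a sum of squares of linear forms. Multiplying out, and noting that even powers of $g_*$ are squares, we see that each $g(\bP_3\bz)$ is a sum of terms $f^2$ and $g_*f^2$ of degree at most $\deg g$. Thus \eqref{eq:pos} for $L$ implies \eqref{eq:pos} for $L'$.

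Finally, for any square matrix $\boldsymbol\Pi$ the map $f\mapsto\boldsymbol\Pi L(f)\boldsymbol\Pi^\top$ is a moment map, because this only replaces the family $(f_u)$ in \eqref{eq:pos} by a linear transform of it. The choices $\boldsymbol\Pi={\rm diag}(\bP_1,\bP_2)$ and ${\rm diag}(\bQ_1,\bQ_2)$ represent $\bP_1\bP_2\bX$ and $\bQ_1\bQ_2\bX$, and their costs add up to the cost of $L$. Since $N_3(\calP\bX)\le N_3(\bP_1\bP_2\bX)$ by the first inequality, the second follows.

\section{Proof of Lemma~\ref{lem:vec}}

Expanding $1=\prod_{k\in S\cap S'}\{z_k^2+(1-z_k^2)\}$ gives
$$
\bz^{S\triangle S'}=\sum_{U\subset S\cap S'}g_U\,\bz^{S\setminus U}\bz^{S'\setminus U}.
$$
For real numbers $\alpha_{u,S}$, put $f_{u,U}=\sum_{S\supset U}\alpha_{u,S}\bz^{S\setminus U}$, a polynomial of degree at most $\ell-|U|$. Then
$$
\sum_{u,u',S,S'}\alpha_{u,S}\alpha_{u',S'}L(\bz^{S\triangle S'})_{uu'}=\sum_U\sum_{u,u'}L(g_Uf_{u,U}f_{u',U})_{uu'}\ge0 .
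$$
The symmetric matrix with entries $L(\bz^{S\triangle S'})_{uu'}$ is therefore a Gram matrix. The last claim is the Cauchy--Schwarz inequality for $X(i,j,k)=\langle\bv_{i,\emptyset},\bv_{j,\{k\}}\rangle$.

\section{Proof of Lemma~\ref{lem:ib}}\label{app:ib}

Let $\bA$ be the signed adjacency matrix and $\mathbf D$ the diagonal matrix of degrees. Changing all signs replaces $\bB$ by $-\bB$, so it suffices to bound the largest eigenvalue of $\bA$. Put $\theta=\rho+\sqrt{K'}\ge1$, and suppose that this eigenvalue exceeds $\theta+K'/\theta$.

The matrix $(x^2-1)\bI-x\bA+\mathbf D$ then has a negative eigenvalue at $x=\theta$, and it is positive definite for large $x$. So it has a null vector $f\ne0$ for some $x>\theta$. Define $g(u\to v)=xf(v)-A(u,v)f(u)$. Then
$$
(\bB g)(u\to v)=x(\bA f)(v)-xA(u,v)f(u)-(\deg(v)-1)f(v)=x\,g(u\to v).
$$
If $g=0$, then $(x^2-1)f$ vanishes at both ends of every edge. It also vanishes at isolated vertices, by the null vector equation. As $x>1$, this would force $f=0$. Hence $x>\rho$ is an eigenvalue of $\bB$, a contradiction. Since $\theta+K'/\theta\le\rho+2\sqrt{K'}$, the lemma follows.

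\section{Computation of the Minimizer}\label{app:comp}

Minimizing \eqref{eq:F} is a semidefinite program with rational data. Its variables are the entries of three moment maps, which share the entries of $\bX$, and one upper bound for each absolute value. Its size is polynomial in $d^\ell$ and the length of the input.

A strictly feasible point is given by $\bX=0$, upper bounds $|O|+1$, and $L(f)=\EE f(\bz)\,\bI$ with $\bz$ uniform on $[-1/s,1/s]^{d_c}$. At this point the matrices in \eqref{eq:pos} are positive definite, with rational entries of polynomial length. So the feasible set contains a ball around it of radius $2^{-\rm poly}$. Add the constraint that the objective exceeds its value at this point by at most one. By Appendix~\ref{app:norm}, the feasible set then lies in a ball of radius $2^{\rm poly}$.

Under these two conditions the ellipsoid method finds a feasible point within $\eta$ of the optimal value, in time polynomial in the size and $\log(1/\eta)$ \citep{gls}. By \eqref{eq:sharp}, its tensor component is within $5D\eta/\gamma$ of $\bT$ in every entry. If the entries of $\bT$ have denominators at most $2^B$, we make this error smaller than $2^{-2B-1}$ and recover them exactly by continued fractions.

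\end{document}
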